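\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathscr{D}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[Divergent sources for observer-based estimation]{Divergent sources for iterative observer-based state and parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aalto's estimator combines back and forth nudging (BFN) with Gauss--Newton steps. Its convergence was proved for skew-adjoint generators with colocated feedback, and stability of BFN was expected to suffice in general. We show that it does not. We consider exactly observable groups with a bounded observation operator of dense range, and bounded time-invariant feedbacks for which the forward observer and BFN are exponentially stable. With the same feedback in both time directions, the estimator converges for all sources if and only if the generator is skew-adjoint and the feedback colocated in some equivalent inner product. Otherwise a single identifiable scalar parameter makes it diverge. If the backward feedback may differ from the forward one, exactly one choice works for all sources. In finite dimension, given any compact set of failing feedbacks, each used in both directions, we construct one source for which every sequence of feedbacks from the set fails. We also give bilinear counterexamples with noise-free data, including a string with arbitrarily weak damping.

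\medskip
\noindent
{\it Keywords: Back and forth nudging, parameter estimation, colocated feedback, divergence}

\smallskip
\noindent
{\it 2020 AMS subject classification: 93B30, 93B53, 35R30}
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how far the structural assumptions behind the estimation method of \cite{Aalto} by Aalto can be relaxed. In its linear form, the method estimates the initial state $z_0$ and the parameter $\theta$ of
\begin{equation}\label{eq:syst}
\begin{cases}
\dot z=Az+B(t)\theta,\\
y=Cz,\\
z(0)=z_0
\end{cases}
\end{equation}
from a possibly noisy record of $y$ on $[0,T]$. One iteration has three stages. A Luenberger observer with feedback $K^+$ is run forward in time. The parameter is then updated by a Gauss--Newton step on
\begin{equation}\label{eq:cost}
J(\zeta,\xi):=\ip{\xi-\theta_0,U_0(\xi-\theta_0)}+\int_0^T\norm{y-C\hat z[\zeta,\xi]}^2dt,
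\end{equation}
where $\hat z[\zeta,\xi]$ is the forward observer with initial state $\zeta$ and parameter $\xi$, and $\theta_0$ is a prior. Finally, an observer with feedback $K^-$ is run backward. Without the parameter, this is the \emph{back and forth nudging} (BFN) method.

In \cite{Aalto} the method is defined for general stabilizing feedbacks $K^+=K^-=K_j$, which may change with the iteration $j$. Convergence is proved for skew-adjoint $A$ and colocated feedback $K_j=\kappa_jC^*$, with small constant gains or suitably vanishing ones. It is stated in \cite[Sections 1 and 4]{Aalto} that the method remains usable whenever BFN is stable, at the price of losing optimality. We show that even boundedness of the iterates is lost. Our setting is an exactly observable group with a bounded observation operator of dense range. The feedbacks are bounded, and they make the forward observer and BFN exponentially stable.

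The first result, Theorem~\ref{thm:fixed}, is a dichotomy for fixed feedbacks. Let $N$ be the infinite-time observability Gramian of $(A-K^+C,C)$. If
\begin{equation}\label{eq:matched}
K^++K^-=N^{-1}C^*,
\end{equation}
the method converges to the minimizer of $J$ for every source $B$ and every coercive $U_0$. In all other cases there is a smooth source with one identifiable scalar parameter for which it diverges whenever $U_0$ is below an explicit level. Shortening the Gauss--Newton step does not help. For $K^+=K^-$, condition \eqref{eq:matched} says exactly that $A$ is skew-adjoint and the feedback colocated in an equivalent inner product. Up to this change of inner product, the structural assumptions of \cite[Theorem~3.1]{Aalto} are therefore necessary.

The source in this result depends on the feedback, so one might hope to escape by retuning the feedback between iterations. The second result, Theorem~\ref{thm:var}, excludes this for finite-dimensional systems and compact sets of feedbacks $K^+=K^-$ that violate \eqref{eq:matched}. A single source, with a suitable $U_0$, makes the iteration expand volume for all feedbacks in the set. For a scalar output and exact data and prior, a whole cone of initial errors grows under all sequences of feedbacks from the set, including sequences chosen with knowledge of the true state. Theorem~\ref{thm:vanish} treats vanishing gains for stable matrices, and Theorem~\ref{thm:bilin} carries the first counterexample over to a class of bilinear problems.

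We do not treat feedbacks that depend on $t$ within a pass, such as the correction $\kappa e^{At}e^{A^*t}C^*$ proposed in \cite{OEBFN,Aalto} for weakly dissipative systems. Also, our sources are constructed for the purpose, and we make no claim about typical ones.

The BFN method was introduced in \cite{AB05} by Auroux and Blum. Its convergence in Hilbert space is studied in \cite{Ramdani} by Ramdani \emph{et al.} and in \cite{Brivadis} by Brivadis \emph{et al.} The closest positive results are those of \cite{Aalto} and \cite[Theorem~3.3]{OEBFN}. The latter covers all constant colocated gains in the skew-adjoint case without a parameter. It is also observed in \cite{OEBFN} that dissipation biases the limit of BFN. Negative results are given in \cite{AN} by Auroux and Nodet, where the backward equation is ill-posed, and in \cite{FTV} by Farhat \emph{et al.}, where different states produce the same observations. Neither obstruction is present here. Our mechanism is related to unmatched backprojectors in tomography, where an iteration uses an inexact adjoint. See \cite{Zeng} by Zeng and Gullberg, and \cite{Dong} by Dong \emph{et al.}, where oblique projections also appear. The Gramian similarity behind \eqref{eq:matched} is familiar from stabilization theory, see \cite{Komornik} by Komornik.

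\section{Background and preliminary results}

\subsection{The method}

The state, output and parameter spaces $\Xs\neq\{0\}$, $\Ys$ and $\Theta$ are real separable Hilbert spaces, and $\Hs:=L^2(0,T;\Ys)$. The measurement $y$ may be any element of $\Hs$. Solutions are mild solutions, and $\rho$ denotes the spectral radius.

\begin{assu}\label{assu}
The following hold throughout the paper.
\begin{itemize}
\item[A1] $A$ generates a strongly continuous group on $\Xs$.
\item[A2] $C\in\mathcal L(\Xs,\Ys)$ has dense range.
\item[A3] The operator $S_0:\Xs\to\Hs$, $S_0x=Ce^{A\cdot}x$, is bounded below.
\end{itemize}
\end{assu}

A \emph{source model} consists of $\Theta$, a source $B\in L^2(0,T;\mathcal L(\Theta,\Xs))$, and a self-adjoint coercive $U_0\in\mathcal L(\Theta)$. We write the output of \eqref{eq:syst} as $S_0z_0+P_0\theta$. The model is \emph{identifiable} if this map is bounded below on $\Xs\times\Theta$.

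For $K^\pm\in\mathcal L(\Ys,\Xs)$, set $A_\pm:=\pm A-K^\pm C$. The sensitivity $\Pi$ solves
\[
\dot\Pi=A_+\Pi+B,\qquad \Pi(0)=0.
\]
Let $P:=C\Pi:\Theta\to\Hs$ and $U:=U_0+P^*P$. The step $(\zeta_j,\hat\theta_j)\mapsto(\zeta_{j+1},\hat\theta_{j+1})$ consists of the forward part
\begin{equation}\label{eq:fwd}
\begin{cases}
\dot z^+=Az^++B\hat\theta_j+K^+(y-Cz^+),\qquad z^+(0)=\zeta_j,\\
\hat\theta_{j+1}=\hat\theta_j-\beta U^{-1}\big(U_0(\hat\theta_j-\theta_0)-P^*(y-Cz^+)\big),
\end{cases}
\end{equation}
and the backward part
\begin{equation}\label{eq:bwd}
\begin{cases}
\dot z^-(t)=-Az^-(t)-B(T-t)\hat\theta_{j+1}+K^-\big(y(T-t)-Cz^-(t)\big),\\
z^-(0)=z^+(T)+\Pi(T)(\hat\theta_{j+1}-\hat\theta_j),\qquad \zeta_{j+1}=z^-(T).
\end{cases}
\end{equation}
For $K^+=K^-$ and $\beta=1$ these are equations (3.1) and (3.2) of \cite{Aalto}. A step length $\beta\in(0,1]$ is suggested in \cite[Remark~4.1]{Aalto}. We take $\beta=1$ unless stated otherwise.

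\subsection{Preliminary results}

Define $S:\Xs\to\Hs$, $L:\Hs\to\Xs$ and the BFN error operator $E$ by
\[
Sx:=Ce^{A_+\cdot}x,\qquad Lr:=\int_0^Te^{A_-t}(K^++K^-)r(t)\,dt,\qquad E:=e^{A_-T}e^{A_+T}.
\]
Let $(F_Ku)(t):=\int_0^tCe^{A(t-s)}Ku(s)\,ds$. This is a Volterra operator, so $I+F_K$ is invertible on $\Hs$. Variation of constants gives
\begin{equation}\label{eq:openloop}
S_0=(I+F_{K^+})S,\qquad P_0=(I+F_{K^+})P.
\end{equation}
In particular, $S$ is bounded below. The residual in \eqref{eq:cost} has the form $\tilde y-S\zeta-P\xi$, where $\tilde y\in\Hs$ does not depend on $(\zeta,\xi)$.

\begin{lma}\label{lma:iter}
We have $LS=I-E$, and \eqref{eq:fwd}--\eqref{eq:bwd} is the affine iteration
\begin{equation}\label{eq:iter}
\begin{cases}
\hat\theta_{j+1}=(1-\beta)\hat\theta_j+\beta U^{-1}\big(U_0\theta_0+P^*(\tilde y-S\zeta_j)\big),\\
\zeta_{j+1}=\zeta_j+L(\tilde y-S\zeta_j-P\hat\theta_{j+1}).
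\end{cases}
\end{equation}
For $\beta=1$, the map $\zeta_j\mapsto\zeta_{j+1}$ has the linear part
\begin{equation}\label{eq:G}
G=E+LPU^{-1}P^*S=I-L(I+PU_0^{-1}P^*)^{-1}S.
\end{equation}
\end{lma}

\begin{proof}
The first line of \eqref{eq:iter} is a rearrangement of \eqref{eq:fwd}. The function $\hat z=z^++\Pi(\hat\theta_{j+1}-\hat\theta_j)$ is the forward observer with parameter $\hat\theta_{j+1}$, and its residual is $r=\tilde y-S\zeta_j-P\hat\theta_{j+1}$. The difference $e(t)=z^-(t)-\hat z(T-t)$ satisfies
\[
\dot e(t)=A_-e(t)+(K^++K^-)r(T-t),\qquad e(0)=0.
\]
Hence $\zeta_{j+1}-\zeta_j=e(T)=Lr$. Taking $B=0$ and $y=0$ gives $E=I-LS$. The two forms of $G$ agree by the Woodbury identity.
\end{proof}

We call the pair $(K^+,K^-)$ \emph{admissible} if $e^{A_+t}$ is exponentially stable and $\rho(E)<1$. Whenever $e^{A_+t}$ is exponentially stable, the Gramian
\[
N:=\int_0^\infty e^{A_+^*t}C^*Ce^{A_+t}\,dt\ \ge\ S^*S
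\]
is bounded and coercive. It maps $\dom(A)$ into $\dom(A^*)$. With $W:=e^{A_+T}$, it satisfies
\begin{equation}\label{eq:lyap}
A_+^*N+NA_+=-C^*C\ \text{ on }\dom(A),\qquad N-W^*NW=S^*S.
\end{equation}
We call the pair \emph{matched} if \eqref{eq:matched} holds. A single feedback $K$ is called admissible or matched if the pair $(K,K)$ is.

The next lemma says that the backward observer computes a preconditioned gradient of $J$ exactly when the pair is matched.

\begin{lma}\label{lma:rigid}
Let $e^{A_+t}$ be exponentially stable.
\begin{itemize}
\item[(a)] If the pair is matched, then $L=N^{-1}S^*$.
\item[(b)] If the pair is admissible and $L=MS^*$ for some $M\in\mathcal L(\Xs)$, then the pair is matched.
\end{itemize}
\end{lma}

\begin{proof}
(a) Here $A_-=-A_+-N^{-1}C^*C$, so \eqref{eq:lyap} gives $NA_-=A_+^*N$ on $\dom(A)$. Therefore $e^{A_-t}N^{-1}C^*=N^{-1}e^{A_+^*t}C^*$, which is the claim.

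(b) The operator $M=(I-E)(S^*S)^{-1}$ is invertible. The kernels of $L$ and $MS^*$ are strongly continuous, so
\begin{equation}\label{eq:kernels}
e^{A_-t}(K^++K^-)=Me^{A_+^*t}C^*,\qquad 0\le t\le T.
\end{equation}
Using this at the times $s$ and $s+t$, we obtain
\[
\big(e^{A_-t}M-Me^{A_+^*t}\big)e^{A_+^*s}C^*=0,\qquad s,t\ge0,\quad s+t\le T.
\]
Since $C$ is bounded, $S$ remains bounded below when $T$ is replaced by $T-\varepsilon$ for a small $\varepsilon>0$. Thus the ranges of $e^{A_+^*s}C^*$, $0\le s\le T-\varepsilon$, span a dense subspace. It follows that $e^{A_-t}M=Me^{A_+^*t}$ for $0\le t\le\varepsilon$, and then for all $t\ge0$ by the semigroup property.

Consequently $E=MW^*M^{-1}W$, and $MS^*S=I-E$ becomes
\[
M^{-1}-W^*M^{-1}W=S^*S.
\]
By \eqref{eq:lyap}, $M^{-1}-N=(W^*)^k(M^{-1}-N)W^k$ for all $k$. Letting $k\to\infty$ gives $M=N^{-1}$. Now \eqref{eq:kernels} at $t=0$ is \eqref{eq:matched}.
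\end{proof}

\begin{lma}\label{lma:skew}
Let $A-KC$ be exponentially stable. Then $K$ is matched if and only if $\Xs$ has an equivalent inner product in which $A$ is skew-adjoint and $K$ is the adjoint of $C$. In particular, no $K$ is matched if $\sup_{t\in\R}\norm{e^{At}}=\infty$.
\end{lma}

\begin{proof}
Every equivalent inner product has the form $\ip{2H\cdot,\cdot}$ with $H$ self-adjoint and coercive. The corresponding adjoint of $C$ is $(2H)^{-1}C^*$.

If $K=(2N)^{-1}C^*$, then \eqref{eq:lyap} gives $\ip{Nx,Ax}=0$ on $\dom(A)$. Hence the group is unitary for $H=N$, and its generator is skew-adjoint. Conversely, if $H$ has the stated properties, then $\frac{d}{dt}\ip{Hx,x}=-\norm{Cx}^2$ along classical solutions of $\dot x=A_+x$. Integration over $[0,\infty)$ gives $H=N$, so $2K=N^{-1}C^*$.
\end{proof}

\section{Linear parameter estimation}

\subsection{Fixed feedback}

For an admissible pair, the operator
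\[
Q:=S(I-E)^{-1}L=S(LS)^{-1}L
\]
is a projection of $\Hs$ onto $\ran S$. We show that it is oblique for an unmatched pair, and that this produces an unstable mode.

\begin{lma}\label{lma:eig}
Let the pair be admissible and not matched. Then $\norm{Q}>1$, and the following hold for $0<\tau<(\norm{Q}-1)/2$.
\begin{itemize}
\item[(a)] Every dense subspace of $\Hs$ contains a unit vector $p$ with $\ip{p,Qp}>1+\tau$.
\item[(b)] Suppose that $\Theta=\R$ and $P\theta=\theta p$ for such a $p$. If $0<U_0\le\tau$ and $0<\beta\le1$, then the model is identifiable and the linear part of \eqref{eq:iter} has a real eigenvalue $\lambda>1$.
\end{itemize}
\end{lma}

\begin{proof}
If $Q$ were orthogonal, then $L=LQ=LS(S^*S)^{-1}S^*$, contrary to Lemma~\ref{lma:rigid}(b). So on $\ran S\oplus(\ran S)^\perp$ we have $Q=\left[\begin{smallmatrix}I&Q_1\\0&0\end{smallmatrix}\right]$ with $Q_1\ne0$, and $\norm{Q}^2=1+\norm{Q_1}^2>1$.

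(a) This is a known property of oblique projections, see \cite{SS}. For unit vectors $u\in\ran S$ and $v\perp\ran S$, and $p=u\cos\alpha+v\sin\alpha$,
\[
\ip{p,Qp}=\tfrac12\big(1+\cos2\alpha+\ip{u,Q_1v}\sin2\alpha\big).
\]
The supremum over $u,v,\alpha$ is $(1+\norm{Q})/2>1+\tau$. The claim follows by continuity.

(b) Since $Qp\neq p$, the vector $p$ lies outside the closed subspace $\ran S$. Together with \eqref{eq:openloop}, this gives identifiability. The homogeneous version of \eqref{eq:iter} is
\[
\hat\theta_{j+1}=(1-\beta)\hat\theta_j-\frac{\beta\ip{p,S\zeta_j}}{1+U_0},\qquad \zeta_{j+1}=E\zeta_j-\hat\theta_{j+1}Lp.
\]
For $\lambda\ge1$, the sequences $\hat\theta_j=\lambda^j$ and $\zeta_j=-\lambda^{j+1}(\lambda-E)^{-1}Lp$ solve the second equation. They solve the first if
\[
\lambda-1+\beta=\frac{\beta\lambda}{1+U_0}\ip{p,S(\lambda-E)^{-1}Lp}.
\]
Both sides are continuous on $[1,\infty)$, because $\rho(E)<1$. At $\lambda=1$ the right side is $\beta\ip{p,Qp}/(1+U_0)>\beta$, and it stays bounded as $\lambda\to\infty$. Hence there is a solution $\lambda>1$.
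\end{proof}

\begin{thm}\label{thm:fixed}
Under Assumption~\ref{assu}, let $A-K^+C$ be exponentially stable.
\begin{itemize}
\item[(i)] If $K^-=N^{-1}C^*-K^+$, then the pair is admissible. For every source model, measurement, prior and initial guess, the iterates with $\beta=1$ converge geometrically to the minimizer of $J$.
\item[(ii)] Let $K^-$ be any other feedback for which the pair is admissible. Then $\norm{Q}>1$. For every $0<\tau<(\norm{Q}-1)/2$ there is a source $B\in C_c^\infty((0,T);\Xs)$, with $\Theta=\R$ and $\norm{P}=1$, such that for all $U_0\in(0,\tau]$ and $\beta\in(0,1]$ the model is identifiable and the iteration has an eigenvalue greater than one. For every measurement and prior, the iterates are unbounded for all initial guesses outside a proper affine subspace.
\end{itemize}
\end{thm}

\begin{proof}
(i) By Lemma~\ref{lma:rigid}(a) and \eqref{eq:G}, the operator
\[
NG=N-S^*(I+PU_0^{-1}P^*)^{-1}S
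\]
is self-adjoint. For some $c>0$,
\[
0\le N-S^*S\le NG\le N-\frac{S^*S}{1+\norm{PU_0^{-1}P^*}}\le(1-c)N.
\]
So $G$ is a strict contraction in the norm $\ip{N\cdot,\cdot}^{1/2}$. The case $B=0$ gives $\rho(E)<1$. By \eqref{eq:iter}, the limit $(\zeta,\hat\theta)$ and its residual $r$ satisfy $S^*r=0$ and $P^*r=U_0(\hat\theta-\theta_0)$. These are the optimality conditions of the strictly convex function $J$.

(ii) Let $\mathcal Z$ be the span of the functions $\varphi(t)x$ with $\varphi\in C_c^\infty(0,T)$ and $x\in\dom(A)$. For $\pi\in\mathcal Z$, the source $B=\dot\pi-A_+\pi$ has the sensitivity $\Pi=\pi$. By A2, the functions $C\pi$ form a dense subspace of $\Hs$, so Lemma~\ref{lma:eig} applies. The initial guesses with bounded iterates form an affine subspace or the empty set. This set meets each line parallel to the unstable eigenvector at most once.
\end{proof}

Combining the theorem with Lemma~\ref{lma:skew}, we obtain the converse of \cite[Theorem~3.1]{Aalto}.

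\begin{cor}
Under Assumption~\ref{assu}, let $K$ be admissible. The method with $K^+=K^-=K$ converges for all source models, data and initial guesses if and only if $\Xs$ has an equivalent inner product in which $A$ is skew-adjoint and $K$ is the adjoint of $C$.
\end{cor}

\begin{rmk}
The feedback $\kappa C^*$ is the adjoint of $C$ for the inner product $\kappa^{-1}\ip{\cdot,\cdot}$. Note also that the proof of divergence uses only the strict inequality $\ip{p,Qp}>\norm{p}^2+U_0$. Divergence therefore persists under small perturbations of $B$.
\end{rmk}

\subsection{Feedback changing between iterations}\label{sec:var}

In this section $\Xs=\R^n$, $\Ys=\R^m$, $\beta=1$, and iteration $j$ uses $K^+=K^-=K_j$, as in \cite{Aalto}. A subscript $K$ shows the dependence on the feedback. Put $D_K:=I+F_K^*$. By \eqref{eq:openloop} and \eqref{eq:G},
\begin{equation}\label{eq:GK}
G_K=I-L_KD_KR_K,\qquad R_K:=\big(D_K^*D_K+P_0U_0^{-1}P_0^*\big)^{-1}S_0.
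\end{equation}
The source model enters only through $P_0U_0^{-1}P_0^*$, which does not depend on $K$. Let $\Hs_0:=\ker S_0^*$, and let $\mathcal P$ be the orthogonal projection onto $\Hs_0$.

Let $\Ks$ be a compact set of feedbacks. We call a family of operators
\[
\Lambda_K:\Hs\to\Xs,\qquad \Lambda_Kv=\int_0^T\lambda_K(t)v(t)\,dt,\qquad K\in\Ks,
\]
\emph{regular} if $\lambda_K(t)$ and all its $t$-derivatives are continuous on $\Ks\times[0,T]$. The family $L_KD_K$ is regular, since its kernel is
\begin{equation}\label{eq:lambda}
2e^{A_-t}K+2\int_0^te^{A_-s}KK^*e^{A^*(t-s)}C^*ds.
\end{equation}

The key fact is that one source can prescribe, to leading order, how the iteration depends on $K$.

\begin{lma}\label{lma:program}
Let $\Ks$ be compact, with $A-KC$ Hurwitz for all $K\in\Ks$. Let $\Lambda_K$ be a regular family, and let $K\mapsto Z_K\in\mathcal L(\Xs,\Hs_0)$ be continuous. For every $\varepsilon>0$ there are $\sigma\in(0,\varepsilon)$ and an identifiable source model, with $\dim\Theta<\infty$ and smooth $B$, such that
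\begin{equation}\label{eq:program}
\sup_{K\in\Ks}\norm{\sigma^{-1}\Lambda_KR_K+\Lambda_KZ_K}<\varepsilon.
\end{equation}
\end{lma}

The proof is given in Appendix~\ref{app}, and the idea is as follows. A source with many weakly regularized parameters turns $R_K$ into a Galerkin solution on a subspace of our choice, for the inner product $\ip{D_K\cdot,D_K\cdot}$. This inner product determines $K$. We choose a basis whose Gram matrix has tridiagonal blocks, with prescribed coefficients of the inner product next to the diagonal. The corner entries of the inverse blocks are then products of these coefficients, and sums of such products approximate every continuous function of $K$.

To apply the lemma, we need the mismatch to be visible on $\Hs_0$.

\begin{lma}\label{lma:visible}
If $K$ is admissible and not matched, then $CL_KD_K\mathcal P\ne0$.
\end{lma}

\begin{proof}
Since $S_0^*=S_K^*D_K$, we have $D_K\Hs_0=\ker S_K^*$. If $CL_K$ vanishes on this space, then $CL_K=M_1S_K^*$ for some matrix $M_1$. Differentiating the kernels gives
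\[
2CA_-^ke^{A_-t}K=M_1(A_+^*)^ke^{A_+^*t}C^*,\qquad k=0,\dots,n-1.
\]
The pair $(A_-,C)$ is observable, so its observability matrix has a left inverse. Hence $2e^{A_-t}K=Me^{A_+^*t}C^*$ for some $M$. This means $L_K=MS_K^*$, contrary to Lemma~\ref{lma:rigid}(b).
\end{proof}

\begin{thm}\label{thm:var}
Under Assumption~\ref{assu}, let $\Xs=\R^n$ and $\beta=1$. Let $\Ks$ be a compact set of admissible feedbacks, none of which is matched. The last condition is automatic if $e^{At}$ is unbounded on $\R$.
\begin{itemize}
\item[(i)] There are $c>0$ and an identifiable source model, with $\dim\Theta<\infty$ and smooth $B$, such that
\[
\det G_K\ge1+c\qquad\text{for all }K\in\Ks.
\]
For every sequence $(K_j)$ in $\Ks$, and every measurement and prior, the iterates are unbounded for all $\zeta_1$ outside a proper affine subspace.
\item[(ii)] If $\Ys=\R$ and $\gamma>0$ is given, the model and $c$ can be chosen so that the following also holds. Let $y$ be the exact output of \eqref{eq:syst} and let $\theta_0=\theta$. If $|C(\zeta_1-z_0)|\ge\gamma\norm{\zeta_1-z_0}$, then for all sequences $(K_j)$ in $\Ks$ and all $j$,
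\[
|C(\zeta_{j+1}-z_0)|\ge(1+c)^j\,|C(\zeta_1-z_0)|.
\]
\end{itemize}
\end{thm}

\begin{proof}
{\bf Part 1:} Take $\Lambda_K=L_KD_K$ and $Z_K=\mathcal P\Lambda_K^*C^*C$, and put $\Xi_K:=\Lambda_KZ_K$. The number
\[
\omega_K:=\tr\Xi_K=\tr\big(C\Lambda_K\mathcal P\Lambda_K^*C^*\big)
\]
is the squared Hilbert--Schmidt norm of $C\Lambda_K\mathcal P$. By Lemma~\ref{lma:visible} and compactness, $\omega_K\ge\omega>0$ on $\Ks$. For any $\varepsilon>0$, Lemma~\ref{lma:program} and \eqref{eq:GK} give a model and a number $\sigma\in(0,\varepsilon)$ with
\begin{equation}\label{eq:expand}
\norm{G_K-I-\sigma\Xi_K}\le\sigma\varepsilon,\qquad K\in\Ks.
\end{equation}
Thus $\det G_K=1+\sigma(\omega_K+\mathcal O(\varepsilon))$ uniformly on $\Ks$. For small $\varepsilon$ this is at least $1+c$, where $c:=\sigma\omega/2$.

The difference of two runs is propagated by $G_{K_j}\cdots G_{K_1}$, whose norm is at least $(1+c)^{j/n}$. The initial guesses with bounded iterates form an affine subspace or the empty set, and this set cannot be all of $\R^n$.

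{\bf Part 2:} If $\Ys=\R$, then $C\Xi_K=\omega_KC$, and $\norm{\Xi_Kx}\le b|Cx|$ with $b$ independent of $K$. Decreasing $\gamma$ only strengthens the claim, so assume $\gamma b\le\omega/4$. In Part~1, require also $\varepsilon\le\omega/4$ and $\varepsilon\norm{C}\le\gamma\omega/2$. For $|Cx|\ge\gamma\norm{x}$, inequality \eqref{eq:expand} gives
\begin{align*}
|CG_Kx|&\ge\big(1+\sigma\omega-\sigma\varepsilon\norm{C}/\gamma\big)|Cx|\ge(1+c)|Cx|,\\
\gamma\norm{G_Kx}&\le(1+\sigma\gamma b+\sigma\varepsilon)|Cx|\le(1+c)|Cx|.
\end{align*}
So every $G_K$ maps this cone into itself and multiplies $|Cx|$ by at least $1+c$. With exact data and $\theta_0=\theta$, the point $z_0$ is fixed for every $K$. Hence $\zeta_{j+1}-z_0=G_{K_j}(\zeta_j-z_0)$, and (ii) follows.
\end{proof}

In \cite[Theorem~3.2]{Aalto} the gains tend to zero and have a divergent sum. The zero feedback is not admissible, so such sequences need a separate statement.

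\begin{thm}\label{thm:vanish}
Under Assumption~\ref{assu}, let $\Xs=\R^n$, $\beta=1$, and let $A$ be Hurwitz. Suppose that $\kappa K_0$ is admissible for $0<\kappa\le\bar\kappa$. Then there are $c>0$ and an identifiable source model, with $\dim\Theta<\infty$ and smooth $B$, such that
\[
\det G_{\kappa K_0}\ge1+c\kappa,\qquad 0\le\kappa\le\bar\kappa.
\]
If $K_j=\kappa_jK_0$ with $\kappa_j\in[0,\bar\kappa]$ and $\sum_j\kappa_j=\infty$, then for every measurement and prior the iterates are unbounded for all $\zeta_1$ outside a proper affine subspace.
\end{thm}

\begin{proof}
Admissibility implies $K_0\neq0$. Let $\Ks=\{\kappa K_0:0\le\kappa\le\bar\kappa\}$ and $\Lambda_K=\kappa^{-1}L_KD_K$. By \eqref{eq:lambda}, this family extends regularly to $\kappa=0$, where its kernel is $2e^{-At}K_0$.

For $\kappa>0$ we have $C\Lambda_K\mathcal P\neq0$ by Lemmas~\ref{lma:skew} and~\ref{lma:visible}. Suppose that $C\Lambda_0\mathcal P=0$. Differentiating the kernels as in Lemma~\ref{lma:visible} gives $2e^{-At}K_0=Me^{A^*t}C^*$ on $[0,T]$, and hence on $\R$ by analyticity. Then $2K_0=e^{At}Me^{A^*t}C^*\to0$ as $t\to\infty$, a contradiction.

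Define $Z_K$ and $\Xi_K$ from $\Lambda_K$ as in the previous proof. Again $\tr\Xi_K\ge\omega>0$ on $\Ks$. Lemma~\ref{lma:program} now gives $\norm{G_K-I-\kappa\sigma\Xi_K}\le\kappa\sigma\varepsilon$, so $\det G_K\ge1+c\kappa$ with $c=\sigma\omega/2$ when $\varepsilon$ is small. The last claim follows as before, since $\prod_j(1+c\kappa_j)=\infty$.
\end{proof}

\begin{rmk}
The theorem applies with any $\bar\kappa$ to $A=A_0-\mu I$ and $K_0=C^*$, where $A_0$ is skew-symmetric, $(A_0,C)$ is observable and $\mu>0$. Indeed, $A_0-\kappa C^*C$ is Hurwitz, $E$ does not depend on $\mu$, and $\kappa C^*$ is matched for $\mu=0$. So the conclusion of \cite[Theorem~3.2]{Aalto} fails under arbitrarily weak uniform damping if the feedback is left uncorrected.
\end{rmk}

\section{Bilinear parameter estimation}

Consider now $\dot z=(A+\theta A_1)z+f$, with $\theta\in\R$, $A_1\in\mathcal L(\Xs)$ and a known load $f$. The method of \cite[Section~4]{Aalto} replaces the three differential equations of Section~2.1 by
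\begin{equation}\label{eq:bilin}
\begin{cases}
\dot z^+=(A+\hat\theta_jA_1)z^++f+K^+(y-Cz^+),\\
\dot\Pi=(A_++\hat\theta_jA_1)\Pi+A_1z^+,\\
\dot z^-=-(A+\hat\theta_{j+1}A_1)z^--f(T-\cdot)+K^-\big(y(T-\cdot)-Cz^-\big).
\end{cases}
\end{equation}
The initial conditions and the parameter update are unchanged. In the skew-adjoint case, \cite[Theorem~4.1]{Aalto} asserts that the optimum is attractive when the residual is small. Without matching, even a zero residual is not enough.

We use the following case of \cite[Theorem~5.1.5]{Henry}. If the derivative of a $C^2$ map of a Banach space has spectral radius greater than one at a fixed point, then that point is \emph{unstable}: it has a neighborhood which is left by some orbits starting arbitrarily close to it.

\begin{thm}\label{thm:bilin}
Under Assumption~\ref{assu}, let $A$ be a bounded perturbation of a skew-adjoint operator, and let $\ker A_1^*\subset\ker C$. Let $(K^+,K^-)$ be admissible and not matched, and let $0<\tau<(\norm{Q}-1)/2$. Then there is a load $f\in C_c^\infty((0,T);\Xs)$ with the following property. If $y$ is the exact output for $z_0=0$ and $\theta=\theta_0=0$, then $(z_0,\theta)$ is an unstable fixed point of the method for all $U_0\in(0,\tau]$ and $\beta\in(0,1]$.
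\end{thm}

\begin{proof}
{\bf Part 1:} Let $\mathcal Z$ be as in the proof of Theorem~\ref{thm:fixed}. We claim that the functions
\[
p_z(t):=C\int_0^te^{A_+(t-s)}A_1z(s)\,ds,\qquad z\in\mathcal Z,
\]
are dense in $\Hs$. Let $r$ be orthogonal to all of them, and put $w(s)=\int_s^Te^{A_+^*(t-s)}C^*r(t)\,dt$. Fubini's theorem gives $A_1^*w=0$, and so $Cw=0$. Write $A_+^*$ as a skew-adjoint operator plus a bounded operator $A_b$. The energy identity for $-\dot w=A_+^*w+C^*r$, $w(T)=0$, reads
\[
\norm{w(s)}^2=2\int_s^T\ip{w,A_bw+C^*r}\,dt=2\int_s^T\ip{w,A_bw}\,dt.
\]
By Gr\"onwall's inequality, $w=0$. Differentiating $e^{A_+^*s}w(s)$ gives $C^*r=0$ almost everywhere, and $r=0$ by A2.

{\bf Part 2:} By Lemma~\ref{lma:eig}(a), choose $z\in\mathcal Z$ with $\norm{p_z}=1$ and $\ip{p_z,Qp_z}>1+\tau$. Set $f=\dot z-Az$, so that $z$ is the true trajectory. The step $(\zeta_j,\hat\theta_j)\mapsto(\zeta_{j+1},\hat\theta_{j+1})$ is smooth, by the Dyson series for bounded perturbations and because $U\ge U_0>0$.

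At $(0,0)$ we have $z^+=z$, $\hat\theta_{j+1}=0$ and $z^-=z(T-\cdot)$, so this point is fixed. The quantities $y-Cz^+$, $\hat\theta_j-\theta_0$ and $\hat\theta_{j+1}-\hat\theta_j$ all vanish there. Hence the variations of $\Pi$ and $U$ do not contribute to the derivative of the step. The linearized equations are exactly \eqref{eq:fwd}--\eqref{eq:bwd} with $B=A_1z$, $y=0$ and $\theta_0=0$. By Lemma~\ref{lma:eig}(b), the derivative has an eigenvalue greater than one.
\end{proof}

\section{Examples}

The first example can be checked by hand, and it shows that two restrictions in our theorems are needed. The second is a damped version of the inverse potential problem in \cite[Section~5.2]{Aalto}.

\subsection{A scalar system}

Let $\Xs=\Ys=\Theta=\R$, $C=1$, $A=-4$, $K^\pm=5$ and $T=2$. Both observers are stable, with $A_+=-9$ and $A_-=-1$. One iteration of BFN alone multiplies the error by $E=e^{-20}$. Now take
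\[
B(t)=6e^{-3t}+90e^{-99t},\qquad U_0=10^{-3}.
\]
The sensitivity is $p(t)=e^{-3t}-e^{-99t}$, and \eqref{eq:G} gives
\[
G=e^{-20}+\frac{10\,\ip{p,e^{-t}}\,\ip{p,e^{-9t}}}{U_0+\norm{p}^2}>\frac{10\cdot0.2399\cdot0.0740}{0.1532}>1.15.
\]

Next, let $A\neq0$ be any real number and $K^\pm=\kappa>\max(A,0)$. Then $0<E<1$ and $\norm{L}\norm{S}=(1-E)\norm{Q}$. If $\norm{P}=1$ and $U_0\ge\tau I$, then $0\le PU^{-1}P^*\le(1+\tau)^{-1}I$. So $PU^{-1}P^*=(I+H)/(2+2\tau)$ with $\norm{H}\le1$, and
\[
|G-E|\le(1-E)\,\frac{1+\norm{Q}}{2+2\tau}.
\]
Thus $|G|<1$ for all such models when $\tau>(\norm{Q}-1)/2$. The level $(\norm{Q}-1)/2$ in Theorem~\ref{thm:fixed}(ii) is therefore sharp for these systems.

Finally, fix a source model and let $\kappa\to\infty$. Then $\norm{P}\le\norm{B}_{L^2}/(\kappa-A)\to0$, while $\norm{L}\norm{S}$ stays bounded, so $G\to0$. Hence Theorem~\ref{thm:var} does not extend to arbitrary closed unbounded sets $\Ks$.

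\subsection{A weakly damped string}

Consider
\[
u_{tt}=u_{xx}-\mu u_t-\theta u+\tilde f,\qquad u(t,0)=u(t,1)=0,
\]
with known damping $\mu$ and an unknown constant potential $\theta$. Let $z=(u,u_t)\in H_0^1(0,1)\times L^2(0,1)$ and $Cz=u_t|_{(0,0.1)}\in L^2(0,0.1)$. Take $T=2$ and $K^\pm=\kappa C^*$ with any fixed $\kappa>0$.

For $\mu=\theta=0$, Fourier expansion shows exact observability. The energy identity $\norm{Wx}^2=\norm{x}^2-2\kappa\norm{Sx}^2$ then gives exponential stability. The feedback is matched, and hence admissible. Exact observability and admissibility persist under small bounded perturbations, so they hold for all small $\mu>0$. For such $\mu$, the generator has eigenvalues with real part $-\mu/2$, and the feedback is not matched by Lemma~\ref{lma:skew}.

Here $A_1(u,v)=(0,-u)$, so $\ker A_1^*=H_0^1(0,1)\times\{0\}\subset\ker C$, and Theorem~\ref{thm:bilin} applies. Since $A_1z$ depends only on the first component $z_1$, we may replace $z$ by $(z_1,\dot z_1)$ in its proof. The load then has the physical form $(0,\tilde f)$. Thus, for every sufficiently small $\mu>0$, there is a forcing $\tilde f$ for which the true initial state and potential, both zero, are unstable for all small $U_0>0$. This happens although the data, the model and the prior are exact.

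\appendix
\section{}\label{app}

We prove Lemma~\ref{lma:program}, keeping its assumptions and the notation of Section~\ref{sec:var}. Write $\ip{u,v}_K:=\ip{D_Ku,D_Kv}$ and $(u\otimes x)x':=\ip{x,x'}u$. For a finite-dimensional subspace $V\subset\Hs$, define $R_K^V:\Xs\to V$ by
\begin{equation}\label{eq:galerkin}
\ip{R_K^Vx,v}_K=\ip{S_0x,v}\qquad\text{for all }v\in V.
\end{equation}

\begin{lma}\label{lma:galerkin}
For every such $V$ and every $\varepsilon>0$, there is an identifiable source model, with $\dim\Theta<\infty$ and smooth $B$, such that $\sup_{K\in\Ks}\norm{\Lambda_K(R_K-R_K^V)}<\varepsilon$.
\end{lma}

\begin{proof}
The matrix $C$ is onto, so each $p\in C_c^\infty((0,T);\Ys)$ equals $C\pi$ for some $\pi\in C_c^\infty((0,T);\Xs)$. Then $p$ is the open loop response to the source $\dot\pi-A\pi$. Since $V^\perp$ has finite codimension, there is a sequence $(p_i)$ of such functions that lies in $V^\perp$ and is dense in it. Take $\Theta=\R^k$, $P_0\theta=\sum_{i\le k}\theta_ip_i$ and $U_0=k^{-1}I$, and denote the resulting $R_K$ by $R_{K,k}$.

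Fix $K$ and $x$. The vector $u_k=R_{K,k}x$ satisfies
\[
\ip{u_k,v}_K+k\sum_{i\le k}\ip{p_i,u_k}\ip{p_i,v}=\ip{S_0x,v},\qquad v\in\Hs.
\]
The choice $v=u_k$ shows that $(u_k)$ is bounded and that $\ip{p_i,u_k}\to0$ for each $i$. So every weak cluster point lies in $V$, and testing with $v\in V$ identifies it as $R_K^Vx$. Since $\Xs$ is finite-dimensional, $\Lambda_KR_{K,k}\to\Lambda_KR_K^V$.

The inverse in \eqref{eq:GK} has norm at most $\norm{D_K^{-1}}^2$, for every $k$. By the resolvent identity, the maps $K\mapsto\Lambda_KR_{K,k}$ are equicontinuous, so the convergence is uniform on $\Ks$. Fix a large $k$. An arbitrarily small smooth perturbation of $p_1,\dots,p_k$ makes them linearly independent modulo $\ran S_0$, which gives identifiability and preserves the strict inequality.
\end{proof}

Let $a(s):=\det(s-A)$. For $\phi\in C_c^\infty((0,T);\Ys)$, put $\mathsf a\phi:=a(-\partial_t)\phi$. The next lemma combines two classical ideas, the parametrization of trajectories by test functions \cite{PW} and the uniqueness of spectral factorization \cite{Youla}.

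\begin{lma}\label{lma:spectral}
We have $\mathsf a\phi\in\Hs_0$ and
\begin{equation}\label{eq:local}
\ip{\mathsf a\phi,\mathsf a\psi}_K=\sum_{k=0}^{2n}\int_0^T\ip{\Phi_k(K)\phi^{(k)},\psi}\,dt,
\end{equation}
where the matrices $\Phi_k(K)$ are polynomial in $K$ and $\Phi_{2n}=(-1)^nI$. Their entries separate the points of $\Ks$.
\end{lma}

\begin{proof}
Integration by parts and the Cayley--Hamilton theorem give
\[
S_0^*\mathsf a\phi=\int_0^Ta(A^*)e^{A^*t}C^*\phi\,dt=0.
\]
Further, $F_K^*v=K^*w$, where $(-\partial_t-A^*)w=C^*v$ and $w(T)=0$. For $v=\mathsf a\phi$ the solution is $w=\adj(-\partial_t-A^*)C^*\phi$. Therefore $D_K\mathsf a\phi=q_K(-\partial_t)^\top\phi$, with the monic matrix polynomial
\[
q_K(s):=a(s)\big(I+C(s-A)^{-1}K\big).
\]
Another integration by parts gives \eqref{eq:local}, with $\sum_k\Phi_k(K)s^k=q_K(s)q_K(-s)^\top$.

Suppose that $K,K'\in\Ks$ have the same coefficients $\Phi_k$. Then $g:=q_{K'}^{-1}q_K$ satisfies $g(s)=\big(g(-s)^{-1}\big)^\top$. The resolvent identity gives
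\begin{align*}
g(s)&=I+C(s-A+K'C)^{-1}(K-K'),\\
g(s)^{-1}&=I+C(s-A+KC)^{-1}(K'-K).
\end{align*}
Both closed loop matrices are Hurwitz. So any pole of $g$ would lie in both the open left and the open right half-plane. Hence $g$ has no poles, and $g\equiv g(\infty)=I$. Observability of $(A-K'C,C)$ now gives $K=K'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:program}]
By Lemma~\ref{lma:galerkin}, it suffices to find $V$ and $\sigma$ such that \eqref{eq:program} holds with $R_K^V$ in place of $R_K$.

{\bf Part 1: Reduction to monomials.}
By a partition of unity, $Z_K$ is a uniform limit of finite sums of fixed rank-one operators with continuous scalar coefficients. By Lemma~\ref{lma:spectral} and the Stone--Weierstrass theorem, we may therefore assume that
\[
Z_K=\sum_{\nu=1}^{r}f_{\nu,1}(K)\cdots f_{\nu,d}(K)\;w_\nu\otimes x_\nu,\qquad w_\nu\in\Hs_0,\quad x_\nu\in\Xs,
\]
where each $f_{\nu,i}$ is an entry of one of the matrices $\Phi_k$. We have padded the products with the constant entry $(-1)^n$ of $\Phi_{2n}$ to a common odd length $d$, absorbing signs into $w_\nu$. For a small $h>0$, set
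\[
\delta:=h^{2n+1},\qquad \eta:=h\delta^d,\qquad \ell:=2+2d(2n+1),
\]
so that $h^\ell=\eta^2$. All $\mathcal O$-terms below refer to $h\to0$ and are uniform on $\Ks$.

{\bf Part 2: Nodes and links.}
Let $\mathcal T$ be the space of functions in $C_c^\infty(0,1)$ that are orthogonal to all polynomials of degree less than $\ell$. Fix $\varphi\in\mathcal T$ with $\norm{\varphi^{(n)}}_{L^2}=1$. The functions $\varphi,\varphi',\dots,\varphi^{(2n)},1,t,\dots,t^{\ell-1}$ are linearly independent on $(0,1)$. Indeed, in a vanishing combination the polynomial part vanishes near zero, and $\varphi$ solves no nontrivial homogeneous differential equation with constant coefficients. Hence, for $0\le k\le2n$, there is $\psi_k\in\mathcal T$ with
\[
\int_0^1\varphi^{(k)}\psi_k\,dt=1,\qquad\int_0^1\varphi^{(i)}\psi_k\,dt=0\quad(0\le i\le 2n,\ i\ne k).
\]

Fix a unit vector $e\in\Ys$. A \emph{node} at $t_0\in(0,T)$ is the function
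\[
u=\mathsf a\Big(h^{n-1/2}\varphi\big(\tfrac{t-t_0}{h}\big)e\Big).
\]
A \emph{link} at $t_0$ for the entry $f=\ip{\Phi_ke',e''}$, where $e',e''$ are coordinate vectors, is the pair
\[
u^{\rm l}=\mathsf a\Big(h^{n+k}\varphi\big(\tfrac{t-t_0}{h}\big)e'\Big),\qquad
u^{\rm r}=\mathsf a\Big(h^{n}\psi_k\big(\tfrac{t-t_0}{h}\big)e''\Big).
\]
All these functions lie in $\Hs_0$. Formula \eqref{eq:local} gives
\begin{gather*}
\ip{u,u}_K=1+\mathcal O(h),\qquad \ip{u^{\rm l},u^{\rm r}}_K=\delta f(K),\\
\ip{u^{\rm l},u^{\rm l}}_K=\mathcal O(h),\qquad \ip{u^{\rm r},u^{\rm r}}_K=\mathcal O(h).
\end{gather*}
It also shows that, for small $h$, functions placed at different points $t_0$ are exactly orthogonal in every $\ip{\cdot,\cdot}_K$. Finally,
\[
\Lambda_K\mathsf a\phi=\int_0^T\big(a(\partial_t)\lambda_K\big)\phi\,dt.
\]
By Taylor's formula at $t_0$ and the vanishing moments, $\Lambda_K$ maps $u$, $u^{\rm l}$ and $u^{\rm r}$ to vectors of size $\mathcal O(h^\ell)=\mathcal O(\eta^2)$.

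{\bf Part 3: Chains.}
For each $\nu$, take nodes $u_{\nu,0},\dots,u_{\nu,d}$ and links $(u^{\rm l}_{\nu,i},u^{\rm r}_{\nu,i})$ for the entries $f_{\nu,i}$, $1\le i\le d$. Place all nodes and links at distinct points, fixed independently of $h$. With $u^{\rm r}_{\nu,0}=u^{\rm l}_{\nu,d+1}=0$, define
\[
b_{\nu,i}:=u_{\nu,i}+u^{\rm r}_{\nu,i}+u^{\rm l}_{\nu,i+1}\in\Hs_0,\qquad 0\le i\le d.
\]
The Gram matrix of these vectors in $\ip{\cdot,\cdot}_K$ is block diagonal, with one tridiagonal block for each $\nu$. Its diagonal entries are $1+\mathcal O(h)$, and $\ip{b_{\nu,i-1},b_{\nu,i}}_K=\delta f_{\nu,i}(K)$. Since $d$ is odd, Cramer's rule shows that the $(d,0)$ entry of the inverse of block $\nu$ is
\begin{equation}\label{eq:corner}
\frac{(-\delta)^df_{\nu,1}\cdots f_{\nu,d}}{1+\mathcal O(h)}=-\delta^df_{\nu,1}\cdots f_{\nu,d}+\mathcal O(\eta).
\end{equation}

{\bf Conclusion:}
Choose $s_\nu\in\Hs$ with $S_0^*s_\nu=x_\nu$, and modify the two ends of each chain:
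\[
v_{\nu,0}:=b_{\nu,0}+\eta^2s_\nu,\qquad v_{\nu,d}:=b_{\nu,d}+\eta w_\nu,\qquad v_{\nu,i}:=b_{\nu,i}\quad(0<i<d).
\]
Let $V$ be the span of these vectors and $\mathsf M_K$ their Gram matrix in $\ip{\cdot,\cdot}_K$. The Gram matrix and its inverse have changed by $\mathcal O(\eta)$. So $\mathsf M_K^{-1}$ is bounded, and its entry at $((\nu',d),(\nu,0))$ is given by the right side of \eqref{eq:corner} if $\nu'=\nu$, and is $\mathcal O(\eta)$ otherwise.

We have $S_0^*v_{\nu,0}=\eta^2x_\nu$, and $S_0^*v_{\nu,i}=0$ for $i>0$. Hence \eqref{eq:galerkin} gives
\[
\Lambda_KR_K^V=\eta^2\sum_{\nu,\nu',i}\big(\mathsf M_K^{-1}\big)_{(\nu',i),(\nu,0)}\;(\Lambda_Kv_{\nu',i})\otimes x_\nu .
\]
Here $\Lambda_Kv_{\nu',d}=\eta\Lambda_Kw_{\nu'}+\mathcal O(\eta^2)$, and $\Lambda_Kv_{\nu',i}=\mathcal O(\eta^2)$ for $i<d$. With $\sigma:=\eta^3\delta^d$, we arrive at
\[
\Lambda_KR_K^V=-\eta^3\delta^d\Lambda_KZ_K+\mathcal O(\eta^4)=-\sigma\big(\Lambda_KZ_K+\mathcal O(h)\big).
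\]
A sufficiently small $h$ gives the required $V$ and $\sigma$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{OEBFN}
A.~Aalto.
Output error minimizing back and forth nudging method for initial state recovery.
{\em Systems and Control Letters}, 94:111--117, 2016.

\bibitem{Aalto}
A.~Aalto.
Iterative observer-based state and parameter estimation for linear systems.
{\em ESAIM: Control, Optimisation and Calculus of Variations}, 24(1):265--288, 2018.
Statements and numbering are cited from arXiv:1609.06959.

\bibitem{AB05}
D.~Auroux and J.~Blum.
Back and forth nudging algorithm for data assimilation problems.
{\em Comptes Rendus Math\'ematique}, 340:873--878, 2005.

\bibitem{AN}
D.~Auroux and M.~Nodet.
The back and forth nudging algorithm for data assimilation problems: theoretical results on transport equations.
arXiv:0809.4838, 2008.

\bibitem{Brivadis}
L.~Brivadis, V.~Andrieu, U.~Serres, and J.-P.~Gauthier.
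Luenberger observers for infinite-dimensional systems, back and forth nudging and application to a crystallization process.
arXiv:2004.01568, 2020.

\bibitem{Dong}
Y.~Dong, P.C.~Hansen, M.E.~Hochstenbach, and N.A.B.~Riis.
Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector.
arXiv:1902.04282, 2019.

\bibitem{FTV}
A.~Farhat, E.S.~Titi, and C.~Victor.
A critical note on back-and-forth data assimilation nudging algorithm.
arXiv:2604.20058, 2026.

\bibitem{Henry}
D.~Henry.
{\em Geometric Theory of Semilinear Parabolic Equations}.
Lecture Notes in Mathematics 840, Springer, 1981.

\bibitem{Komornik}
V.~Komornik.
Rapid boundary stabilization of linear distributed systems.
{\em SIAM Journal on Control and Optimization}, 35(5):1591--1613, 1997.

\bibitem{PW}
J.W.~Polderman and J.C.~Willems.
{\em Introduction to Mathematical Systems Theory: A Behavioral Approach}.
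Springer, 1998.

\bibitem{Ramdani}
K.~Ramdani, M.~Tucsnak, and G.~Weiss.
Recovering the initial state of an infinite-dimensional system using observers.
{\em Automatica}, 46:1616--1625, 2010.

\bibitem{SS}
V.~Simoncini and D.B.~Szyld.
On the field of values of oblique projections.
{\em Linear Algebra and its Applications}, 433:810--818, 2010.

\bibitem{Youla}
D.C.~Youla.
On the factorization of rational matrices.
{\em IRE Transactions on Information Theory}, 7(3):172--189, 1961.

\bibitem{Zeng}
G.L.~Zeng and G.T.~Gullberg.
Unmatched projector/backprojector pairs in an iterative reconstruction algorithm.
{\em IEEE Transactions on Medical Imaging}, 19(5):548--555, 2000.

\end{thebibliography}

\end{document}
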